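# A ONE-PIVOT PROOF OF KITAHARA AND MIZUNO'S LOWER BOUND FOR THE SIMPLEX METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract** Kitahara and Mizuno [8] analyze Dantzig's simplex method, with ties broken by the minimum index, on a variant of Klee-Minty's LP with $m$ constraints. They prove that all reduced costs are $\pm1$, that each iteration gains exactly 1, and that the run from the origin has $2^m-1$ iterations. They prove the same for the reversed objective function started at the opposite end. We give a short proof of this theorem which examines a single pivot. It uses neither an induction on the dimension nor a description of the path, and it covers both objective functions and every initial basic feasible solution at once. Their lower bounds for the number of solutions generated by the simplex method follow.

**Keywords:** Linear programming, simplex method, basic feasible solutions, Klee-Minty's LP, minimum index rule

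## 1. Introduction

Kitahara and Mizuno [6] bound the number of different BFSs (basic feasible solutions) that Dantzig's simplex method can generate for an LP (linear programming problem)

$$
\min\ \mathbf c^\top\mathbf x\quad\text{subject to}\quad \mathbf A\mathbf x=\mathbf b,\ \mathbf x\ge\mathbf 0 \tag{1.1}
$$

which has an optimal solution. If there are $m$ equations and $n$ variables, and every positive component of every BFS lies in $[\delta,\gamma]$, their bound is essentially $nm(\gamma/\delta)\log(m\gamma/\delta)$.

To measure its tightness, they introduce in [8] the quantity $M(m,n,\delta,\gamma)$. This is the largest number of different BFSs generated, over all initial BFSs and all problems (1.1) with at most $m$ equations, at most $n$ variables, and all positive components of BFSs in $[\delta,\gamma]$. Their main result [8, Theorem 3.1], announced in [7], determines how the method behaves on a variant of Klee-Minty's LP [9] when ties are broken by the minimum index. It yields

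$$
M(m,n,\delta,\gamma)\ge\gamma/\delta\qquad\text{for } n=2m,\ \gamma=(2^m-1)\delta .
$$

The usual analyses of such problems keep track of the whole run. The proof in [8] is a simultaneous induction on $m$ for two opposite objective functions. It computes four full dictionaries for one of them and treats the other by analogy. For the classical Klee-Minty problem, the exercises in Vanderbei [11, Chapter 4] give a signed formula for all dictionaries, which is then checked to be preserved by a pivot. Avis and Chvátal [1] and Gärtner, Henk, and Ziegler [5] translate the pivots into operations on binary strings. Disser and Mosis [3] also report a short proof for Dantzig's and Bland's rules on the classical problem. We have not examined that proof and make no comparison with it.

In this paper, we show directly that an arbitrary iteration gains 1. When a variable of index $j$ enters, the sum $x_1+\dots+x_{j-1}$ is at its maximum $2^{j-1}-1$, so the $j$-th constraint leaves room for exactly one unit. The number of iterations is then the difference between the optimal and the initial values. We do not compute the constraint rows of a dictionary, carry out a ratio test, or determine how a pivot changes the reduced costs.

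The ingredients have earlier sources. The partial sums that we use turn the variant into the familiar nested form of the Klee-Minty cube, as Rote [10, Section 2.2] notes. The pairing of the constraints and the propagation of signs in that form are standard; see Gärtner et al. [4, Section 4]. The inductive proof in [8] already uses the fact that the minimum index rule of Bland [2] finishes with the lower indices before it takes a higher one. Our contribution is to apply this fact at one pivot, and to read the relevant maximum from a constraint instead of obtaining it from an induction hypothesis.

## 2. Kitahara and Mizuno's Variant of Klee-Minty's LP

Let $m\ge1$, and write $s_0=0$ and $s_k=x_1+\dots+x_k$. The feasible region $P$ of the variant in [7, 8] is given by

$$
2s_{k-1}+x_k+y_k=2^k-1\quad(k=1,\dots,m),\qquad \mathbf x\ge\mathbf 0,\ \mathbf y\ge\mathbf 0. \tag{2.1}
$$

The $s_k$ are only abbreviations, so there are $m$ equations in $2m$ variables. The region is bounded because $x_k+y_k\le 2^k-1$. We maximize over $P$ one of the functions

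$$
z=s_m,\qquad w=2^m-1-s_m .
$$

**Lemma 2.1.** *The region $P$ has the following properties.*

1. *For $0\le k\le m$, the maximum of $s_k$ over $P$ is $2^k-1$.*
2. *For $1\le k\le m$, we have $x_k+y_k\ge1$ on $P$, with equality wherever $s_{k-1}$ attains its maximum.*
3. *For $1\le k\le m$, every feasible basis contains exactly one of $x_k$ and $y_k$, and its value lies in $[1,2^k-1]$.*

*Proof.* Property 1 is trivial for $k=0$. For $k\ge1$, the $k$-th equation gives $s_k\le2^k-1$. Equality holds if $x_k=2^k-1$ and all other $x_i$ are zero. This choice gives $\mathbf y\ge\mathbf 0$, since $2(2^k-1)\le 2^l-1$ for $l>k$.

Property 2 follows from property 1 when the $k$-th equation is written as

$$
x_k+y_k=1+2\,(2^{k-1}-1-s_{k-1}).
$$

Thus a feasible basis meets each of the $m$ pairs $\{x_k,y_k\}$. It has $m$ members, so it meets each pair once. The basic member has the value $x_k+y_k\in[1,2^k-1]$. $\square$

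In particular, every BFS is nondegenerate. Both $z$ and $w$ have the maximum value $2^m-1$, the latter at $\mathbf x=\mathbf 0$.

## 3. Iterations of Dantzig's Simplex Method

We use the pivoting rule of [8]. If no reduced cost is positive, the current BFS is optimal and the method stops. Otherwise a variable with the largest reduced cost enters. Ties go to the smallest index, where both $x_k$ and $y_k$ have index $k$. The treatment of ties matters, since entering $x_m$ at $\mathbf x=\mathbf 0$ would maximize $z$ in one iteration.

One pivot for $m=3$ illustrates the argument. Let $y_1,y_2,y_3$ be nonbasic. Eliminating $s_3,s_2,s_1$ in turn gives

$$
z\;=\;7-(s_2+y_3)\;=\;4+(s_1+y_2)-y_3\;=\;5-y_1+y_2-y_3 .
$$

So $y_2$ enters. Since $y_1$ remains zero, $s_1=1-y_1$ remains at its maximum 1. Hence $x_2+y_2=1$, and $y_2$ rises from 0 to 1.

**Theorem 3.1.** *Let $m\ge1$ and let $f$ be $z$ or $w$. Apply Dantzig's simplex method, with ties broken by the minimum index, to maximize $f$ over $P$. Start from any BFS, and let $f_0$ be its objective value. Then*

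1. *in every feasible dictionary, each nonbasic variable has reduced cost $1$ or $-1$,*
2. *each iteration raises $f$ by exactly $1$,*
3. *the method stops after exactly $2^m-1-f_0$ iterations.*

*In particular, there are $2^m-1$ iterations for $z$ from $\mathbf x=\mathbf 0$, and for $w$ from $\mathbf x=(0,\dots,0,2^m-1)^\top$.*

The last two points are BFSs with $f_0=0$. Their bases are $\{y_1,\dots,y_m\}$ and $\{y_1,\dots,y_{m-1},x_m\}$. These two cases make up [8, Theorem 3.1]. Before the proof, we derive the two corollaries stated there.

**Corollary 3.1.** *For both $z$ and $w$, the minimum index rule generates the same BFSs as Dantzig's rule with the above treatment of ties. The two runs of length $2^m-1$ in Theorem 3.1 visit all the BFSs, in opposite orders.*

*Proof.* All positive reduced costs are equal, so the two rules agree. By Lemma 2.1 there are at most $2^m$ BFSs. Each run visits $2^m$ different ones, the first in increasing order of $s_m$ and the second in decreasing order. $\square$

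## 4. Proof of Theorem 3.1

We write $g\doteq h$ if $g-h$ is constant on the solution set of the equations in (2.1).

*Proof.* Fix a feasible basis, and let $u_k$ be the nonbasic member of $\{x_k,y_k\}$. By (2.1),

$$
s_k=s_{k-1}+x_k=2^k-1-(s_{k-1}+y_k).
$$

So, whichever variable $u_k$ is, we have $s_k\doteq\pm(s_{k-1}+u_k)$. Substitute this into $f\doteq\pm s_m$ for $k=m,m-1,\dots,1$ in turn. We obtain signs $c_m,\dots,c_1\in\{1,-1\}$ such that

$$
f\;\doteq\;c_j(s_{j-1}+u_j)+\sum_{k>j}c_ku_k\;\doteq\;\sum_{k=1}^m c_ku_k\qquad(j=1,\dots,m). \tag{4.1}
$$

Here the middle expression is the result of the substitutions down to $k=j$, and the last is the final result. Thus the $c_k$ are the reduced costs, which proves statement 1.

Suppose that $u_j$ enters. By the pivoting rule, $c_j=1$ and $c_k=-1$ for all $k<j$. Comparing the two expressions in (4.1), we get

$$
s_{j-1}\doteq-\sum_{k<j}u_k . \tag{4.2}
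$$

Consider the next BFS, which exists because $P$ is bounded. The variables $u_1,\dots,u_{j-1}$ are still zero there, and they are nonnegative on $P$. By (4.2), this BFS maximizes $s_{j-1}$ over $P$, so it satisfies $x_j+y_j=1$ by Lemma 2.1. Since $u_j$ is now the only basic member of this pair, $u_j=1$. Hence $f$ has risen by $c_ju_j=1$, which proves statement 2.

The objective value therefore climbs from $f_0$ in unit steps. It cannot exceed its maximum $2^m-1$, and the method stops only at that value. This proves statement 3. $\square$

## 5. Lower Bounds for the Number of Solutions

We now return to $M(m,n,\delta,\gamma)$. As in [8], ties are broken by the minimum index, and the initial BFS is not counted among those generated. Two separate examples give the lower bounds in [8]. Independent copies of the variant cover both.

**Theorem 5.1.** *Let $\delta>0$, and let $p$ and $r$ be positive integers with $pr\le m$, $2pr\le n$, and $(2^r-1)\delta\le\gamma$. Then*

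$$
M(m,n,\delta,\gamma)\ge p\,(2^r-1).
$$

*Proof.* Take $p$ copies of (2.1) on disjoint sets of variables, each with $r$ equations. Maximize the sum of their functions $z$, or equivalently minimize its negative. Number the variables copy by copy, in the order $x_1,y_1,x_2,y_2,\dots$ within each copy.

The constraint matrix is block diagonal, so a basis consists of one basis for each copy. A variable has the same reduced cost as in its own copy. Each iteration is therefore an iteration of Dantzig's method in one copy, and it gains 1 by Theorem 3.1. Starting with $\mathbf x=\mathbf 0$ in every copy, the method generates $p(2^r-1)$ different BFSs.

Now multiply the right-hand sides by $\delta$. This scales all BFSs by $\delta$ and changes no pivot. By Lemma 2.1, their positive components then lie in $[\delta,(2^r-1)\delta]\subseteq[\delta,\gamma]$. $\square$

The choices $(p,r)=(1,m)$ and $(p,r)=(m,1)$ give Theorems 5.1 and 5.2 of [8].

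**Corollary 5.1.** *Let $m\ge1$, $n=2m$, and $\delta>0$. If $\gamma=(2^m-1)\delta$, then $M(m,n,\delta,\gamma)\ge\gamma/\delta$. If $\gamma=\delta$, then $M(m,n,\delta,\gamma)\ge m$.*
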